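# Approximately Convex Optimization on Arbitrary Domains under $L_p$ Oracle Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a Lipschitz convex function over a convex body in $\mathbb R^d$ with $Q$ queries to a value oracle that makes systematic errors. For well-rounded domains, Risteski and Li (2016) determined, up to logarithmic factors, the largest uniform oracle error that permits accuracy $\varepsilon$ with polynomially many queries. They left arbitrary domains open. There, for constant $\varepsilon$, the threshold was only known to lie between $1/d$ and $\widetilde O(1/\sqrt d)$. We show that it is of order $(\log d)/d$. More generally, we determine the minimax error up to universal constants as a function of the roundness of the domain, for every query budget above a fixed polynomial, and for oracle errors measured in any $L_p$ norm. The main new ingredient is a family of Lipschitz convex functions on a random polytope whose minimizers are far apart, but almost all of which agree to within $\widetilde O(1/d)$ at any given point.

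## 1 Introduction

Approximately convex optimization is the problem of minimizing a convex function whose values can be read only through an inaccurate oracle. It arises when an objective is replaced by a trained model, a coarse simulator, or an average over a fixed sample. Such errors are systematic: repeating a query returns the same wrong answer.

Formally, let $\mathcal X\subset\mathbb R^d$ be a convex body of diameter at most one that contains a ball of radius $1/\mu$. Let $f:\mathcal X\to\mathbb R$ be convex and 1-Lipschitz. A policy queries a function $g$ with $|g-f|\le\delta$ at points of $\mathcal X$, and must return a point whose value is within $\varepsilon$ of $\min f$. Exhaustive search tolerates $\delta$ of order $\varepsilon$. The question is how large $\delta$ may be when only $\mathrm{poly}(d/\varepsilon)$ queries are allowed.

Belloni et al. (2015) showed that $\delta\lesssim\varepsilon/d$ suffices on every domain. Risteski and Li (2016) used the Lipschitz condition to improve this to
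$$
\delta\lesssim\max\Big\{\frac{\varepsilon}{d},\ \frac{\varepsilon^2}{\mu\sqrt d}\Big\}.\tag{1}
$$
They also proved that (1) is optimal for constant $\mu$, up to a factor of order $\log^2(d/\varepsilon)$, and posed the case of arbitrary bodies as an open problem. For constant $\varepsilon$ and unrestricted $\mu$, the known bounds differ by a factor of about $\sqrt d$.

We close this gap for the whole range of $\mu$. We also allow the oracle to be accurate only on average. For measurable $q:\mathcal X\to\mathbb R$, write
$$
\|q\|_p=\Big(\frac1{\mathrm{vol}(\mathcal X)}\int_{\mathcal X}|q|^p\Big)^{1/p}\quad(1\le p<\infty),\qquad \|q\|_\infty=\sup_{\mathcal X}|q|.
$$
Our only assumption on the oracle is $\|g-f\|_p\le\delta$.

### 1.1 A motivating example of mixture design

Suppose that $N$ candidate designs are described by unit feature vectors, that any mixture of them is allowed, and that a trained model predicts the convex cost of a mixture. The domain is a polytope with at most $N$ vertices. Its mean width, and hence its inradius, is $O(\sqrt{\log N/d})$. Unless $N$ is exponentially large, the domain is far from round, and (1) offers little more than $\varepsilon/d$.

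One might suspect that this is a weakness of the algorithm, since a policy can explore along the faces of a polytope instead of inside a small ball. For linear costs the suspicion is correct: $\delta\asymp\varepsilon/\sqrt d$ can be tolerated on every domain (Lattimore et al., 2020). Our lower bound shows that it is false for convex costs. The example also motivates finite $p$, because a trained model usually comes with a mean-square guarantee.

### 1.2 Results and techniques

**Main result (informal).** *Let $\ell=\min\{1,(\log Q)/d\}$. Once $Q$ exceeds a fixed polynomial in the dimension and the inverse accuracy, the optimal error with $Q$ queries is, up to universal constants,*
$$
\min\Big\{1,\ (\delta/\ell)^{p/(p+d)},\ (\mu\delta/\sqrt\ell)^{p/(2p+d)}\Big\}.
$$
*In particular, on arbitrary domains a uniform oracle error is amplified by a factor of order $d/\log Q$, and the Lipschitz condition does not reduce this factor.*

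The proofs have three components.

1. **A hidden family of convex functions.** Linear functions on a polytope with $N$ nearly orthogonal vertices can hide the best vertex up to an error of $a\asymp\sqrt{\log N/d}$. We replace each linear function by the support function of a cap of the polar body. The hidden vertex then enters only through a constraint whose Lagrange multiplier is $O(a)$. Concentration of measure supplies a second factor of $a$, and the error falls to $O(a^2)$ (Lemma A.1).

2. **A comparison lemma.** For every convex $h$ we construct one probability measure such that any convex function with a much lower minimum must differ noticeably from $h$ under that measure (Lemma 4.1). An entropy argument turns this into a policy with the optimal dependence on $Q$.

3. **Passing between $L_p$ and uniform errors.** We use two devices from Chen, Wang and Wang (2019). In the upper bound we integrate over a shrunken copy of the domain. In the lower bound we confine all perturbations to the narrow end of a cone.

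### 1.3 Related work

**Erroneous value oracles.** Singer and Vondrák (2015) proved lower bounds for oracle errors of about $d^{-1/2}$. The closest works are those of Belloni et al. (2015) and Risteski and Li (2016), whose algorithms run in polynomial time. Mangoubi and Vishnoi (2018) allow the error to grow with the objective value.

**Errors that are small on average.** Chen, Wang and Wang (2019) showed that two Lipschitz convex functions at $L_p$ distance $\delta$ differ by $O(\delta^{p/(p+d)})$ at their minimizers. They treat $d$ as a constant and apply the bound to non-stationary optimization. De et al. (2021) study an oracle that is arbitrary on a set of small volume, for smooth and strongly convex objectives.

**Misspecified linear models.** Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal vectors to show that misspecification in linear problems can be amplified by about $\sqrt{d/\log Q}$. Our domain is built from such vectors, and our amplification factor is the square of theirs.

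**Bandit convex optimization.** Our Bayesian reduction and entropy argument follow Russo and Van Roy (2016) and Bubeck et al. (2015). Lemma 4.1 plays the role of the exploratory distributions of Bubeck and Eldan (2016). Its proof uses the Gibbs measure familiar from simulated annealing and the smoothing of Flaxman et al. (2005).

### 1.4 Notation and standard facts

We write $|\cdot|$ for the Euclidean norm and $\mathbb B_n$ for the unit ball of $\mathbb R^n$. The letters $c,C$ denote positive universal constants. For $p=\infty$ we read $p/(p+d)=1$, $p/(2p+d)=1/2$ and $d/p=0$. The median of $N$ numbers is the $\lceil N/2\rceil$-th smallest.

Besides the theorems of Helly and Carathéodory, we use two facts about a uniform point $\theta$ on the unit sphere of $\mathbb R^n$, $n\ge4$.

* *Lévy's inequality* (Milman and Schechtman, 1986). If $F$ is 1-Lipschitz with median $M$, then $\Pr[|F(\theta)-M|>t]\le2e^{-nt^2/4}$.
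* *Urysohn's inequality* (Schneider, 2014). Every convex body $T\subset\mathbb R^n$ satisfies $(\mathrm{vol}\,T/\mathrm{vol}\,\mathbb B_n)^{1/n}\le\mathbb E\max_{y\in T}\langle\theta,y\rangle$.

Section 2 formulates the problem and Section 3 states the results. The upper bound is proved in Section 4 and the lower bound in Appendix A.

## 2 Problem formulation

We make the following assumptions.

* **(A1)** *(Domain.)* $\mathcal X\subset\mathbb R^d$ is compact and convex, has non-empty interior and diameter at most 1, and contains a ball of radius $1/\mu$. The value $\mu=\infty$ imposes no roundness condition.
* **(A2)** *(Objective.)* $f:\mathcal X\to\mathbb R$ is convex and 1-Lipschitz.
* **(A3)** *(Oracle.)* $g:\mathcal X\to\mathbb R$ is Borel measurable and $\|g-f\|_p\le\delta$.

An admissible policy $\pi$ knows $\mathcal X$ and all the parameters. It evaluates $g$ at no more than $Q$ points of $\mathcal X$, chosen adaptively and possibly at random, and outputs $\hat x\in\mathcal X$. Its computation is unrestricted. The minimax error is
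$$
\mathcal E=\sup_{\mathcal X}\ \inf_\pi\ \sup_{f,g}\ \Big(\mathbb E f(\hat x)-\min_{\mathcal X}f\Big),
$$
where the suprema are subject to (A1)–(A3). Define
$$
\ell=\min\Big\{1,\frac{\log Q}{d}\Big\},\qquad
\psi=\min\Big\{1,\ \Big(\frac\delta\ell\Big)^{\frac p{p+d}},\ \Big(\frac{\mu\delta}{\sqrt\ell}\Big)^{\frac p{2p+d}}\Big\}.
$$
It follows from the definition that
$$
\psi^{d/p}\max\{\psi\ell,\ \psi^2\sqrt\ell/\mu\}\le\delta,\qquad\text{with equality if }\psi<1.\tag{2}
$$

## 3 Main results

Throughout, $d\ge1$, $1\le p\le\infty$ and $\delta>0$ are arbitrary.

**Theorem 3.1 (Upper bound).** *For $2\le\mu\le\infty$ and $Q\ge2$,*
$$\mathcal E\le C\,(\psi+d\,Q^{-c}).$$

**Theorem 3.2 (Minimax lower bound).** *For $15\le\mu\le\infty$ and $Q\ge2d$,*
$$\mathcal E\ge c\,\psi.$$

The bounds match as soon as $Q\ge(2d/\psi)^C$. For uniform errors they determine the query complexity.

**Corollary 3.3.** *Let $p=\infty$, $\mu\ge15$, $\varepsilon\le c$ and $\delta\le c\varepsilon$. Let $Q^*$ be the least $Q$ for which $\mathcal E\le\varepsilon$, and put $\kappa=\min\{\delta/\varepsilon,\ \mu^2\delta^2/\varepsilon^4\}$. Then*
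$$
e^{cd\kappa}-2d\ \le\ Q^*\ \le\ (2d/\varepsilon)^C\,e^{Cd\kappa}.
$$

*Remark 3.1 (Comparing with Risteski and Li).* In this range, polynomially many queries suffice if and only if
$$
\delta=O\Big(\max\Big\{\frac{\varepsilon\log(d/\varepsilon)}{d},\ \frac{\varepsilon^2}{\mu}\sqrt{\frac{\log(d/\varepsilon)}{d}}\Big\}\Big).
$$
Hence the dependence on $\mu$ in (1) cannot be improved, and only the first term survives on arbitrary bodies. For instance, with a small constant $\varepsilon$ and $\delta=d^{-0.9}$, the problem is solvable in polynomial time on a ball but needs $\exp(\Omega(d^{0.1}))$ queries on some convex body. The corollary also identifies the correct logarithmic factors.

*Remark 3.2 (Two effects of dimension).* With unlimited queries the error is of order $\min\{1,\delta^{p/(p+d)}\}$. On arbitrary domains, a limited budget multiplies it by $\ell^{-p/(p+d)}$, until the error reaches a constant. For $p=O(d/\log d)$ this factor is bounded, so polynomially many queries are as good as infinitely many. For larger $p$ the exponent of $\delta$ is better, but the budget matters.

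### 3.1 Policies

The policy has two parameters, $\varepsilon\in(0,1]$ and $L\in[1,d]$. Put
$$
\lambda=\max\Big\{\frac L{2d},\ \frac{\varepsilon}{3\mu}\sqrt{\frac Ld}\Big\},\qquad
\Delta=\frac{\lambda\varepsilon}{24},\qquad
\zeta=\frac{\varepsilon^2e^{-2L}}{32d},\qquad
\iota=\frac{\varepsilon\zeta^2}{18},
$$
so that $1/(2d)\le\lambda\le1/2$. Let $\Gamma\subset\mathcal X$ be a $\Delta$-net with $|\Gamma|\le(3/\Delta)^d$, and let $Q_0=1+\lceil d\log(3/\Delta)/(\varepsilon\iota)\rceil$.

A meta-policy converts the $L_p$ oracle into a uniformly accurate oracle for a smoothed objective.

> **Meta-policy (local averaging).** Run a sub-policy that makes at most $Q_0$ queries in $\Gamma$, and return its output. Answer each new query $x$ as follows, and reuse the answer if $x$ is queried again.
> 1. Draw $\lceil8\log(Q_0/\varepsilon)\rceil$ batches, each of $k=\lceil8\varepsilon^2/\Delta^2\rceil$ independent uniform points of $(1-\varepsilon)x+\varepsilon\mathcal X$.
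> 2. Average $g$ over each batch and return the median of the averages.

The sub-policy is obtained by the minimax theorem from the following rule, which assumes a known prior on $(f,g)$. Here $W$ is a minimizer of $f$ over $\Gamma$.

> **Bayesian rule (greedy information).**
> 1. While some $y\in\Gamma$ has posterior mutual information $I(W;g(y))>\iota$ and queries remain, query such a point.
> 2. Output a minimizer over $\Gamma$ of the posterior mean of $f$.

We bound the number of queries of this policy and make no claim about its running time.

### 3.2 Extension to outliers

The same policy handles an oracle that is arbitrarily wrong on a small set, with no smoothness or strong convexity assumption.

**Theorem 3.4.** *Let $\mu\ge2$ and $Q\ge2$. Replace (A3) by the condition that $g$ is Borel and equals $f$ outside a set of volume at most $\eta\,\mathrm{vol}(\mathcal X)$, where $0<\eta\le1$. Then*
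$$c\,\eta^{1/d}\le\mathcal E\le C\,(\eta^{1/d}+d\,Q^{-c}).$$

Corollary 3.3 and Theorem 3.4 are proved in Appendix B.

## 4 Proof of Theorem 3.1

The proof has three steps. We first compare the minima of two convex functions, then treat uniformly accurate oracles, and finally analyze the averaging in the meta-policy.

### 4.1 Comparing the minima of two convex functions

**Lemma 4.1.** *For every convex 1-Lipschitz $h:\mathcal X\to\mathbb R$ there is a probability measure $\nu$ on $\mathcal X$ with the following property. If $f$ satisfies (A2) and the function $q=(|f-h|-\lambda\varepsilon/4)_+$ has $\|q\|_{L_2(\nu)}\le\zeta$, then*
$$\min h\le\min f+7\varepsilon.$$

*Proof.* Let $w$ minimize $f$. The choice of $\nu$ depends on which term attains the maximum in $\lambda$. It never depends on $f$.

**Case 1: $\lambda=L/(2d)$.** Let $\nu$ have density proportional to $e^{-dh/\varepsilon}$ on $\mathcal X$. Put $J=\lceil1/\varepsilon\rceil$, and for $y\in\mathcal X$ let
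$$y_j=y+\frac{j\lambda}{J}(w-y),\qquad 0\le j\le J.$$
For every Borel $\chi\ge0$ and every $\theta\in\mathbb R$,
$$
\int\chi(y_j)\,\mathbf 1\{h(y_j)\le h(y)+\theta\lambda\varepsilon\}\,\nu(\mathrm dy)\le e^{L+\theta L/2}\int\chi\,\mathrm d\nu.\tag{3}
$$
Indeed, on the indicated event the density at $y$ is at most $e^{\theta\lambda d}=e^{\theta L/2}$ times the density at $y_j$. Moreover, the map $y\mapsto y_j$ sends $\mathcal X$ into itself and has Jacobian at least $(1-\lambda)^d\ge e^{-L}$.

Let $A=\{y:h(y_J)\le h(y)-6\lambda\varepsilon\}$. Taking $\chi=1$ and $\theta=-6$ in (3) gives $\nu(A)\le e^{-2L}<1/2$.

Let $z(y)$ be the first $y_j$ with $h(y_j)>h(y)+\lambda\varepsilon$, and let $z(y)=y_J$ if there is none. Consecutive points $y_j$ are at most $\lambda\varepsilon$ apart, so $h(z(y))\le h(y)+2\lambda\varepsilon$. Summing (3) over $1\le j\le J$ with $\chi=q$ and $\theta=2$ gives
$$
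\int\big(q(y)+q(z(y))\big)\,\nu(\mathrm dy)\le2Je^{2L}\zeta\le\frac{\varepsilon}{8d}\le\frac{\lambda\varepsilon}4 .
$$
By Markov's inequality, some $y\notin A$ has $q(y)+q(z)\le\lambda\varepsilon/2$, where $z=z(y)$. For this $y$,
$$|f-h|(y)+|f-h|(z)\le\lambda\varepsilon.\tag{4}$$
The point $z$ lies between $y$ and a minimizer of $f$, so $f(z)\le f(y)$. Then (4) gives $h(z)\le h(y)+\lambda\varepsilon$, which forces $z=y_J=(1-\lambda)y+\lambda w$. Using $y\notin A$, the convexity of $f$ and (4),
$$
h(y)-6\lambda\varepsilon<h(z)\le(1-\lambda)h(y)+\lambda f(w)+\lambda\varepsilon .
$$
Hence $h(y)<f(w)+7\varepsilon$.

**Case 2: $\lambda=\sigma\sqrt L$ with $\sigma=\varepsilon/(3\mu\sqrt d)$.** Let $o$ be the center of a ball of radius $1/\mu$ in $\mathcal X$. Let $Z$ be a standard Gaussian vector, and let $X$ be distributed as $\sigma Z$ conditioned on $|Z|\le2\sqrt d$. This event has probability at least $3/4$. For $x\in\mathcal X$ define
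$$Y(x)=(1-\varepsilon)x+\varepsilon o+X\ \in\ (1-\varepsilon)x+\varepsilon\mathcal X .$$
Let $\bar x$ minimize $\mathbb Eh(Y(x))$ over $\mathcal X$, and put $x_0=(1-\varepsilon)\bar x+\varepsilon o$. Let $\nu$ be the law of $x_0+\sigma Z$ conditioned on $|Z|\le3\sqrt d$. It is supported in $\mathcal X$.

Set $Y=Y(\bar x)$ and $Y'=Y((1-\lambda)\bar x+\lambda w)=(1-\lambda)Y+\lambda Y(w)$. Then $Y'=Y+v$ for a fixed vector $v$ with $|v|\le\sigma\sqrt L\le\sigma\sqrt d$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$
\mathbb Eq(Y')\le\tfrac43\,\mathbb E\Big[q(x_0+\sigma Z)\,\mathbf 1\{|Z|\le3\sqrt d\}\,e^{\langle Z,v\rangle/\sigma-|v|^2/(2\sigma^2)}\Big]\le\tfrac43e^{L/2}\zeta\le\frac{\lambda\varepsilon}4 .
$$
The same bound holds for $Y$, with $v=0$. Thus $\mathbb E|f-h|(Y)+\mathbb E|f-h|(Y')\le\lambda\varepsilon$. By the choice of $\bar x$ and the convexity of $f$,
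$$
\mathbb Eh(Y)\le\mathbb Eh(Y')\le(1-\lambda)\,\mathbb Eh(Y)+\lambda\,\mathbb Ef(Y(w))+\lambda\varepsilon .
$$
Since $f(Y(w))\le f(w)+\varepsilon$, we obtain $\min h\le\mathbb Eh(Y)\le f(w)+2\varepsilon$. ∎

### 4.2 Uniformly accurate oracles

**Lemma 4.2.** *There is a randomized policy that makes at most $Q_0$ queries, all in $\Gamma$, and has expected error at most $13\varepsilon$ whenever $f$ satisfies (A2) and $|g-f|\le\Delta$ on $\Gamma$.*

*Proof.* Query any point of $\Gamma$ and subtract the answer from both $f$ and $g$. Round all later answers to multiples of $\Delta$. We may then assume that $|f|\le2$, that $|g-f|\le2\Delta$ on $\Gamma$, and that $g$ takes values in $\Delta\mathbb Z\cap[-3,3]$.

There are finitely many deterministic strategies with queries and output in $\Gamma$, and the error lies in $[0,1]$. By the minimax theorem, it suffices to show that the Bayesian rule with $Q_0-1$ queries has expected error at most $13\varepsilon$ under every finitely supported prior.

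Each query lowers the expected posterior entropy of $W$ by more than $\iota$. Without a cap, the expected number of queries would therefore be at most $(\log|\Gamma|)/\iota$. So the cap interrupts the rule with probability at most $\varepsilon$, which costs at most $\varepsilon$.

Now condition on a history at which no point has information above $\iota$. All expectations below are posterior expectations. The functions $h=\mathbb Ef$ and $f_w=\mathbb E[f\mid W=w]$ are convex and 1-Lipschitz. For $y\in\Gamma$ put
$$D_w(y)=\mathbb E[g(y)\mid W=w]-\mathbb Eg(y).$$
Since $|g|\le3$, Pinsker's inequality gives $\mathbb ED_W(y)^2\le18\,I(W;g(y))\le18\iota$.

If $y\in\Gamma$ is within $\Delta$ of $x\in\mathcal X$, then
$$|f_w(x)-h(x)|\le6\Delta+|D_w(y)|=\lambda\varepsilon/4+|D_w(y)|.$$
Hence $q_w=(|f_w-h|-\lambda\varepsilon/4)_+$ satisfies $\mathbb Eq_W(x)^2\le18\iota=\varepsilon\zeta^2$ for every $x\in\mathcal X$. Integrate this against the measure $\nu$ that Lemma 4.1 assigns to $h$. By Markov's inequality, $\|q_W\|_{L_2(\nu)}\le\zeta$ with probability at least $1-\varepsilon$.

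On that event $\min h-\min f_W\le7\varepsilon$, and otherwise the difference is at most 4. Therefore
$$
\min h\le\mathbb Ef_W(W)+11\varepsilon=\mathbb Ef(W)+11\varepsilon\le\mathbb E\min f+\Delta+11\varepsilon .
$$
The output satisfies $\mathbb Ef(\hat x)=h(\hat x)\le\min h+\Delta$. The total expected error is at most $12\varepsilon+2\Delta\le13\varepsilon$. ∎

### 4.3 Analysis of the averaging procedure

**Lemma 4.3.** *Suppose that $\delta\varepsilon^{-d/p}\le\Delta/16$. Then the meta-policy, run with the policy of Lemma 4.2, has expected error at most $16\varepsilon$. It makes at most $(2d/\varepsilon)^{C_1}e^{4L}$ queries, for a universal constant $C_1$.*

*Proof.* Let $Y_x$ be uniform on $(1-\varepsilon)x+\varepsilon\mathcal X$, and put $F(x)=\mathbb Ef(Y_x)$. Then $F$ satisfies (A2) and $|F-f|\le\varepsilon$. The support of $Y_x$ is a subset of $\mathcal X$ of relative volume $\varepsilon^d$, so
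$$\mathbb E|g-f|(Y_x)\le\delta\varepsilon^{-d/p}\le\Delta/16.$$

By Markov's inequality, the batch averages of $g$ and $f$ differ by more than $\Delta/2$ with probability at most $1/8$. Since $\mathrm{Var}\,f(Y_x)\le\varepsilon^2/4$, the batch average of $f$ differs from $F(x)$ by more than $\Delta/2$ with probability at most $1/8$. By Hoeffding's inequality, the median is within $\Delta$ of $F(x)$ except with probability $\varepsilon/Q_0$.

Imagine drawing the answers for all points of $\Gamma$ in advance, independently, and replacing each inaccurate answer by $F(x)$. Lemma 4.2 applies to $F$ and this corrected oracle. The actual run agrees with the corrected run unless it meets an inaccurate answer, which has probability at most $\varepsilon$. The expected error is thus at most $14\varepsilon$ for $F$ and $16\varepsilon$ for $f$.

The number of queries is at most $Q_0k\lceil8\log(Q_0/\varepsilon)\rceil$. The stated bound follows from $\Delta\ge\varepsilon/(48d)$ and $L\le d$. ∎

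### 4.4 Completing the proof

Let $C_0=\max\{2C_1,12\}$, and choose
$$
\varepsilon=6144\max\{\psi,\ 2d\,Q^{-1/C_0}\},\qquad L=\min\{d,\ (\log Q)/8\}.
$$
If $\varepsilon>1$, every output has error at most $\varepsilon$. Otherwise $Q\ge(2d/\varepsilon)^{C_0}>e^8$, so $L\ge1$. The policy then makes at most $(2d/\varepsilon)^{C_1}\sqrt Q\le Q$ queries.

Since $L/d\ge\ell/8$ and $\psi<1$, equation (2) gives
$$
\frac\Delta{16}\ge\frac1{384}\max\Big\{\frac{\varepsilon\ell}{16},\frac{\varepsilon^2\sqrt\ell}{9\mu}\Big\}\ge\max\Big\{\psi\ell,\frac{\psi^2\sqrt\ell}{\mu}\Big\}=\delta\psi^{-d/p}\ge\delta\varepsilon^{-d/p}.
$$
Lemma 4.3 bounds the error by $16\varepsilon$, which proves Theorem 3.1. ∎

## 5 Concluding remarks and open questions

We determined the minimax error of approximately convex optimization in terms of the query budget, the roundness of the domain, and the norm in which the oracle is accurate. Two questions remain. First, our bounds concern the worst domain of a given roundness, and we do not have a geometric formula for each individual body. Second, our policy is efficient only in queries. We do not know whether the full tradeoff can be attained in time polynomial in $d$ and $Q$.

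## Appendix A Proof of Theorem 3.2

We first handle large budgets by a two-point argument. For smaller budgets we state the key lemma, build a hard domain and oracle from it, and then prove the lemma. Put $\ell_0=1/20000$.

### A.1 A bound for unlimited queries

Let $\mathcal X=\frac12\mathbb B_d$ and $0<\varepsilon\le1/4$. Define
$$f_\pm(x)=\max\{|x|,\ \varepsilon\pm x_1/2\},\qquad g(x)=|x|.$$
Then $0\le f_\pm-g\le\varepsilon$, and $f_\pm=g$ outside a ball of relative volume $(4\varepsilon)^d$. Both pairs satisfy (A3) when $4\varepsilon=\min\{1,\delta^{p/(p+d)}\}$.

We have $\min f_\pm\le2\varepsilon/3$, while $f_++f_-\ge2\varepsilon$ everywhere. Since the two instances share one oracle, every policy has expected error at least $\varepsilon/3$ on one of them. If $\ell>\ell_0$, then $\psi\le4\varepsilon/\ell_0$ and the theorem follows. From now on we assume $\ell\le\ell_0$.

### A.2 A hidden family of convex functions

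**Lemma A.1.** *Let $n\ge4$, $N\ge32n^3$, $a=5\sqrt{(\log N)/n}$ and $a\le b\le1$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^n$ and convex 1-Lipschitz functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R^n$ with the following properties, where $P=\mathrm{conv}\{0,u_1,\dots,u_N\}$ and $T=P+b\mathbb B_n$.*

1. *For every $w$, we have $\varphi_w(u_w)\le-1/2$, and $\varphi_w\le b+t$ on $P+t\mathbb B_n$ for all $t\ge0$.*
2. *For every $y\in T$, we have $\varphi_w(y)\ge-2b$ for all but at most $n+1$ indices $w$.*
3. *For every $y\in T$, all but at most $8n^3$ of the numbers $\varphi_1(y),\dots,\varphi_N(y)$ are within $18ab$ of their median.*
4. $\mathrm{vol}\,T\le(3b)^n\,\mathrm{vol}\,\mathbb B_n$.

Property 3 is the essential one. For $b=a$ it gives agreement to within $O((\log N)/n)$. It holds at all points simultaneously, which is necessary because the policy knows the domain. The proof is in Section A.5.

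### A.3 Construction of the domain and the oracle

Let $n=d-1$ and $N=32n^3Q$. The assumption $\ell\le\ell_0$ implies $n\ge4$. Since $Q\ge2d$, we have $N\le Q^6$, so $a^2\le300\ell\le1/64$. Set
$$
\varepsilon=10^{-4}\psi,\qquad r=\max\{15/\mu,\ a\},\qquad R=\min\{1,\ 2\varepsilon r/a\},\qquad b=\frac{2\varepsilon r}R=\max\{30\varepsilon/\mu,\ a\}.
$$
Then $r\le1$, $\varepsilon\le R\le1$ and $a\le b\le1/8$. Apply Lemma A.1 and define
$$
K=\{(y,s)\in\mathbb R^n\times[0,1]:\ y\in RP+sr\mathbb B_n\},\qquad
f_w(y,s)=\max\{\varepsilon\varphi_w(y/R),\ s-\varepsilon\}.
$$
The body $K$ is convex, has diameter less than 5, and contains the ball of radius $r/3$ centered at $(0,2/3)$. Thus $K/5$ satisfies (A1). We work on $K$ and rescale at the end. Each $f_w$ is convex and 1-Lipschitz, and
$$\min f_w\le f_w(Ru_w,0)\le-\varepsilon/2.\tag{5}$$

If $s\ge2\varepsilon$, property 1 gives $\varepsilon\varphi_w(y/R)\le\varepsilon b+bs/2\le bs\le s-\varepsilon$. In this region every $f_w$ equals $s-\varepsilon$. If $s\le2\varepsilon$, then $y/R\in T$ and properties 2 and 3 apply.

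Let $\bar f(x)$ be the median of $f_1(x),\dots,f_N(x)$, and put $\Delta_0=18ab\varepsilon$. The map $t\mapsto\max\{\varepsilon t,s-\varepsilon\}$ is non-decreasing and $\varepsilon$-Lipschitz. Hence, for every $x\in K$,
$$
\#\{w:|f_w(x)-\bar f(x)|>\Delta_0\}\le8n^3,\qquad \#\{w:f_w(x)<-\varepsilon/4\}\le n+1.\tag{6}
$$
The oracle for $f_w$ is
$$
g_w(x)=\begin{cases}\bar f(x)&\text{if }|f_w(x)-\bar f(x)|\le\Delta_0,\\ f_w(x)&\text{otherwise.}\end{cases}
$$

We check (A3). The error $|g_w-f_w|$ is at most $\Delta_0$ and vanishes for $s\ge2\varepsilon$. By property 4 and $bR=2\varepsilon r$,
$$
\frac{\mathrm{vol}(K\cap\{s\le2\varepsilon\})}{\mathrm{vol}\,K}\le\frac{2\varepsilon\,(6\varepsilon r)^n}{r^n/d}\le(12\varepsilon)^d\le\psi^d .
$$
Also, $a^2\le300\ell$ gives
$$\Delta_0\le10^4\max\{\varepsilon\ell,\ \varepsilon^2\sqrt\ell/\mu\}\le\max\{\psi\ell,\ \psi^2\sqrt\ell/\mu\}.$$
Therefore $\|g_w-f_w\|_p\le\Delta_0\psi^{d/p}\le\delta$, by (2).

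### A.4 Completing the proof

Fix the internal randomness of a policy and run it on the oracle $\bar f$. Let $\hat x$ be its output. By (6), for all but $8n^3Q$ indices $w$, the oracle $g_w$ agrees with $\bar f$ at every query of this run. For those indices, the run on $g_w$ also outputs $\hat x$.

After excluding at most $n+1$ further indices, (5) and (6) give $f_w(\hat x)-\min f_w\ge\varepsilon/4$. At most $N/2$ indices have been excluded. Averaging over $w$ and over the randomness of the policy shows that some instance $(f_w,g_w)$ has expected error at least $\varepsilon/8$.

Finally, pass to the domain $K/5$ and the functions $f_w(5x)/5$ and $g_w(5x)/5$. These satisfy (A1)–(A3), so $\mathcal E\ge\varepsilon/40=c\psi$. ∎

### A.5 Proof of Lemma A.1

**Choice of the vectors.** Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere. By Lévy's inequality, a 1-Lipschitz function of one of them deviates from its median by more than $a$ with probability at most $2N^{-25/4}\le N^{-6}$. In particular, except with probability $N^{-4}$,
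$$|\langle u_i,u_j\rangle|\le a\qquad\text{for all }i\ne j.\tag{7}$$

For $I\subseteq\{1,\dots,N\}$ define
$$
\Lambda_I=\{\xi\in\mathbb B_n:\ \langle\xi,u_j\rangle\le b\text{ for all }j\notin I\},\qquad
\Phi_I(y,u)=\max_{\xi\in\Lambda_I}\Big\{\langle\xi,y\rangle-8b\big(\langle\xi,u\rangle+\tfrac12\big)_+\Big\}.
$$
The function $\Phi_I$ is 1-Lipschitz in $y$ and $8b$-Lipschitz in $u$. It depends only on the vectors $u_j$ with $j\notin I$. Let $M_I(y)$ be the smallest median of $\Phi_I(y,\theta)$ for uniform $\theta$.

Fix an $a^2$-net $\mathcal N$ of $2\mathbb B_n$ with $|\mathcal N|\le(1+4/a^2)^n\le N^n$. We claim that, except with probability $N^{-3n}$, the following holds for all $y'\in\mathcal N$ and all $I$ with $|I|=2n$:
$$
\#\{w\in I:\ |\Phi_I(y',u_w)-M_I(y')|>8ab\}<n.\tag{8}
$$
To see this, condition on the vectors outside $I$. The deviations for different $w\in I$ are then independent events, each of probability at most $N^{-6}$. There are at most $N^{2n}$ ways to choose $I$ together with $n$ of its elements, and at most $N^n$ choices of $y'$. A union bound gives $N^{3n}N^{-6n}=N^{-3n}$.

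Fix vectors that satisfy (7) and (8), and define
$$
\varphi_w(y)=\max\big\{\langle\xi,y\rangle:\ \xi\in\Lambda_\emptyset,\ \langle\xi,u_w\rangle\le-\tfrac12\big\}.\tag{9}
$$
By (7), the point $\xi=-u_w$ is feasible. Thus $\varphi_w$ is the support function of a non-empty compact subset of $\mathbb B_n$, so it is convex and 1-Lipschitz.

**Verification of property 1.** Both bounds follow directly from the constraints in (9).

**Verification of property 2.** Let $y\in T$. By Carathéodory's theorem,
$$y=\sum_{j\in S}\alpha_ju_j+z,\qquad |S|\le n+1,\quad \alpha_j\ge0,\quad \sum_j\alpha_j\le1,\quad |z|\le b.$$
Consequently,
$$
\langle u_w,y\rangle\le2b\ \text{ for }w\notin S,\qquad\qquad \langle\xi,y\rangle\le2b\ \text{ for }\xi\in\Lambda_I\text{ whenever }I\cap S=\emptyset.\tag{10}
$$
Taking $\xi=-u_w$ in (9) gives $\varphi_w(y)\ge-2b$ for $w\notin S$.

**Verification of property 3.** Keep $y$ and $S$ as above.

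*Step 1: few constraints determine each value.* Fix $w$ and consider the convex set
$$G_w=\{\xi\in\mathbb B_n:\ \langle\xi,u_w\rangle\le-\tfrac12,\ \langle\xi,y\rangle>\varphi_w(y)\}.$$
This set and the half-spaces $\{\xi:\langle\xi,u_j\rangle\le b\}$, $j\ne w$, have no common point. By Helly's theorem, some subfamily of at most $n+1$ of these sets has no common point. It must include $G_w$, because all the half-spaces contain the origin.

So there is a set $B_w$ of at most $n$ indices, with $w\notin B_w$, such that replacing $\Lambda_\emptyset$ by $\Lambda_I$ in (9) leaves the value at $y$ unchanged whenever $I\cap B_w=\emptyset$.

*Step 2: the penalty is exact.* We claim that
$$\varphi_w(y)=\Phi_I(y,u_w)\qquad\text{whenever }w\in I\text{ and }I\cap(S\cup B_w)=\emptyset.\tag{11}$$
The inequality "$\le$" is immediate. For the reverse, let $\xi\in\Lambda_I$, and put
$$v=\big(\langle\xi,u_w\rangle+\tfrac12\big)_+,\qquad t=\frac{2v}{1+2v},\qquad \xi'=(1-t)\xi-tu_w.$$
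Then $\xi'\in\Lambda_I$ and $\langle\xi',u_w\rangle\le-1/2$, so $\langle\xi',y\rangle\le\varphi_w(y)$ by Step 1. By (10),
$$\langle\xi,y\rangle-\langle\xi',y\rangle=t\big(\langle\xi,y\rangle+\langle u_w,y\rangle\big)\le4bt\le8bv.$$
Hence $\langle\xi,y\rangle-8bv\le\varphi_w(y)$, which proves (11).

*Step 3: choice of $I$.* Let $m=3n^3$. Order the indices outside $S$ by the value $\varphi_w(y)$. Let $A_-$ be the first $m$ of them and $A_+$ the last $m$. These two sets are disjoint.

Form $I$ by choosing $n$ elements uniformly from each of $A_-$ and $A_+$. Two given distinct indices both lie in $I$ with probability at most $(n/m)^2$. The expected number of pairs $(w,w')\in I\times I$ with $w'\in B_w$ is therefore at most
$$2m\cdot n\cdot(n/m)^2=2/3.$$
Fix a choice of $I$ with no such pair. Then (11) holds for every $w\in I$.

*Step 4: conclusion.* Let $y'\in\mathcal N$ be within $a^2$ of $y$. By (8), there are $w_-\in I\cap A_-$ and $w_+\in I\cap A_+$ with $|\Phi_I(y',u_{w_\pm})-M_I(y')|\le8ab$. By (11),
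$$\varphi_{w_+}(y)-\varphi_{w_-}(y)\le16ab+2a^2\le18ab.$$
Every $w\notin S\cup A_-\cup A_+$ has $\varphi_w(y)\in[\varphi_{w_-}(y),\varphi_{w_+}(y)]$. This leaves out at most $n+1+6n^3\le8n^3<N/2$ indices, so the median lies in the same interval. Property 3 follows.

**Verification of property 4.** By the inequalities of Urysohn and Lévy,
$$
\Big(\frac{\mathrm{vol}\,T}{\mathrm{vol}\,\mathbb B_n}\Big)^{1/n}\le b+\mathbb E\max_j\langle\theta,u_j\rangle_+\le b+a+N^{-5}\le3b.\qquad∎
$$

## Appendix B Proofs of the remaining statements

### B.1 Proof of Corollary 3.3

Let $C_2\ge1$ and $c_2\le1$ be the leading constants in Theorems 3.1 and 3.2. For $p=\infty$ we have $\psi=\min\{1,\ \delta/\ell,\ (\mu\delta/\sqrt\ell)^{1/2}\}$.

For the upper bound, put $A=(2C_2)^4$, and take the constant in the hypothesis small enough that $A\kappa\le1$. If $\log Q\ge Ad\kappa$, then $\ell\ge A\kappa$, and so $\psi\le\varepsilon/(2C_2)$. If also $Q\ge(2d/\varepsilon)^C$ for a large enough $C$, Theorem 3.1 gives $\mathcal E\le\varepsilon$.

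For the lower bound, apply Theorem 3.2 with $Q=Q^*+2d$. For $\varepsilon<c_2$ it gives $\psi\le\varepsilon/c_2<1$. Thus either $\delta/\ell\le\varepsilon/c_2$ or $\mu\delta/\sqrt\ell\le\varepsilon^2/c_2^2$. In both cases $\ell\ge c_2^4\kappa$, so $Q\ge\exp(c_2^4d\kappa)$. ∎

### B.2 Proof of Theorem 3.4

The lower bound follows from Section A.1 with $(4\varepsilon)^d=\eta$.

For the upper bound, take $L=1$. The batch size satisfies $k\le Cd^2$ for every $\varepsilon$. A batch contains a corrupted point with probability at most $k\eta\varepsilon^{-d}$. Since $(Cd^2)^{1/d}$ is bounded, this probability is at most $1/8$ once $\varepsilon\ge C\eta^{1/d}$.

This estimate replaces the use of Markov's inequality in Lemma 4.3, and the rest of that proof is unchanged. Choosing $\varepsilon=C\max\{\eta^{1/d},\ d\,Q^{-1/C_1}\}$ meets the query budget when $\varepsilon\le1$. When $\varepsilon>1$ the bound is trivial. ∎
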